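\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The Output Free Energy of Capacity-Achieving Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the partition function $Z_n(\beta|\C)=\sum_{y^n}[P_{Y^n|\C}(y^n)]^\beta$ of the channel output distribution induced by a code $\C$. For random codes, its exponent (the free energy) is known to be the larger of a bulk branch and a sparse branch. We ask whether the same law governs every \emph{good} code, that is, every code of a given input type that attains the mutual information of a design channel.

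For any finite-alphabet memoryless design and observation channels and any $\beta>1$, we give a single-letter formula for the largest free energy that a good code can have after a vanishing fraction of its codewords is expurgated. The formula is a maximum over an auxiliary random variable. The two random-coding branches are its two extreme choices, and superposition codes attain it.

We then show that every capacity-achieving code for a binary symmetric channel (BSC) has, after such expurgation, the free energy of a random code on every BSC for all $0<\beta\le3$, and on every finite binary-input symmetric channel for $1<\beta\le2$. For $\beta>3$ we give an explicit necessary and sufficient condition for this to hold on every BSC. The condition fails at low rates, so the constant $3$ is sharp. The underlying inequality holds at every block length. For linear codes it compares the R\'enyi and Shannon entropies of the syndrome, and it shows that polar codes attain the R\'enyi resolvability rate of the BSC at orders between one and two.
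\end{abstract}

\tableofcontents

\section{Introduction}

A code $\C=\{x^n(m)\}_{m=1}^M$ used over a discrete memoryless channel (DMC) $W$ induces the output distribution
\begin{equation}
P_{Y^n|\C}(y^n)=\frac1M\sum_{m=1}^M W^n(y^n|x^n(m)).
\end{equation}
Merhav \cite{merhav} proposed to examine this distribution through the partition function
\begin{equation}
Z_n(\beta|\C)=\sum_{y^n}[P_{Y^n|\C}(y^n)]^\beta ,
\end{equation}
with $\beta$ as an inverse temperature. The free energy $\frac1n\log Z_n$ is $1-\beta$ times the normalized R\'enyi entropy of the output. For random codes of rate $R$ and $\beta>1$, he found that the annealed free energy is the larger of two branches. In the bulk branch many codewords share each relevant output, and in the sparse branch one codeword accounts for it.

This describes an ensemble, whereas a communication system uses one particular code. At $\beta=1$ the difference is immaterial, since all capacity-achieving codes have the same output entropy rate \cite{hv,sv}. Other temperatures probe exponentially rare outputs, which have no effect on whether the error probability vanishes. It is therefore unclear whether achieving capacity says anything about them. The question of this paper is whether the two-branch phase diagram belongs to random coding or to all optimal codes.

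One qualification is needed. Repeating a single codeword on a subexponentially small fraction of the messages leaves a code optimal, yet it can raise the free energy at $\beta>1$. We therefore allow a vanishing fraction of the codewords to be expurgated.

Our results are the following. Theorem~\ref{thm:main} treats an arbitrary finite design channel $V$, with output $S$, and an arbitrary finite observation channel $W$. For $\beta>1$, the largest expurgated free energy of a code that is good for $V$ is
\begin{equation}
\Psi(\beta)=\max_{P_{UX}}\Big\{\sum_uP_U(u)B(P_{X|U=u})-(\beta-1)I(U;S)\Big\},
\label{eq:Psi}
\end{equation}
where $B$ is the bulk free energy as a function of the input distribution, and $P_{UX}$ has the prescribed marginal $P_X$. A constant $U$ gives the bulk branch and $U=X$ gives the sparse branch. Any other choice describes a phase in which one cloud of codewords accounts for the output. Such phases are absent from random codes, and they can dominate. They do so for the Z-channel studied in \cite{merhav}.

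Theorem~\ref{thm:bsc} decides when they dominate for the BSC. They never do for $\beta\le3$. Thus, achieving capacity on one BSC determines the expurgated free energy on every BSC at every $\beta\le 3$. Beyond $\beta=3$, an explicit inequality is necessary and sufficient for the same conclusion. Theorem~\ref{thm:finite} is the non-asymptotic statement behind this. It bounds a R\'enyi divergence on one BSC by the Kullback--Leibler (KL) divergence on another, with no additive loss.

Several lines of earlier work are related. Han and Verd\'u \cite{hv}, Shamai and Verd\'u \cite{sv}, and Polyanskiy and Verd\'u \cite{pv} describe the outputs of good codes in terms of KL divergence and its consequences. Yu and Tan \cite{yt} determine how \emph{small} the R\'enyi divergence can be made by choosing the code, and our lower bound on the free energy is of that kind. The problem here is how \emph{large} it can be. The typical-code results of \cite{merhav,merhav2} concern random ensembles.

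The closest results are the noisy-function inequality of Samorodnitsky \cite{sam}, its extension to real orders $\beta\ge2$ by Abawonse and H\k{a}z{\l}a \cite{ah}, and its application to code smoothing by Pathegama and Barg \cite{pb}. These compare the BSC with the erasure channel. They already yield our conclusions for \emph{linear} codes at $\beta\ge2$, and we use them for linear codes at $\beta>3$. To our knowledge, the range $1<\beta<2$ is new even for linear codes, and the results for general codes at $\beta>1$ are new. Section~\ref{sec:app} shows that the latter cannot be deduced from optimality on the erasure channel.

As for methods, the single-letterization adapts the telescoping argument used to compare two channels \cite{km,ck}, combined with the variational form of R\'enyi entropy \cite{shay}. Superposition codes were found to be extremal in a mean-square estimation problem by Bustin and Shamai \cite{bs}. The main work for the BSC is a sharp one-letter inequality, which we prove by comparing two Riccati equations.

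Section~\ref{sec:model} fixes the notation. Section~\ref{sec:general} proves the general formula, and Section~\ref{sec:bsc} treats the BSC. Numerical examples and applications are given in Sections~\ref{sec:num} and~\ref{sec:app}, and Section~\ref{sec:concl} concludes.

\section{Model, Definitions and Notation}
\label{sec:model}

All alphabets are finite, logarithms are natural, and $k=\beta-1$ throughout. The \emph{design channel} is $V:\mathcal X\to\mathcal S$. The \emph{observation channel} is $W:\mathcal X\to\mathcal Y$, and the partition function always refers to $W$. The two channels may coincide. We write $PV$ for the output distribution of $V$ under the input distribution $P$, and $I(P,V)$ for the mutual information. The R\'enyi entropy and divergence of order $\beta$ are $H_\beta$ and $D_\beta$. The binary entropy, R\'enyi entropy and divergence functions are $h$, $h_\beta$ and $d(\cdot\|\cdot)$.

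A code is a list of $M$ words, with repetitions allowed, and a subcode is a nonempty sublist. A distribution $\mu$ on the messages induces a codeword $X^n$ and outputs $S^n$ and $Y^n$. We write $Z_n(\beta|\mu)$ for the corresponding partition function, and $\bar P_\mu=\E\hat P_{X^n}$ for the expected type of the codeword. Messages are uniform unless stated otherwise. Subcodes $\C_n'\subseteq\C_n$ are called \emph{large} if $|\C_n'|/|\C_n|\to1$.

For $\beta>1$ define
\begin{equation}
B(P)=\max_{Q:\mathcal X\to\mathcal Y}\{-kH(PQ)-\beta D(Q\|W|P)\},
\label{eq:B}
\end{equation}
which is continuous in $P$. At a point mass, $B(\delta_x)=\log\sum_yW(y|x)^\beta$. Put $C(\beta)=\sum_xP_X(x)B(\delta_x)$. The free energy of random codes of type $P_X$, derived in \cite[Section 3]{merhav}, is
\begin{equation}
\psi(\beta,R)=\max\{B(P_X),\;C(\beta)-kR\}.
\label{eq:psi}
\end{equation}
The first term is the bulk branch and the second is the sparse branch.

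\begin{definition}[Good codes]
Let $R=I(P_X,V)>0$. A sequence of codes $\C_n$ is \emph{good} for $(P_X,V)$ if
\[
\tfrac1n\log|\C_n|\to R,\qquad \tfrac1nI(X^n;S^n)\to R,\qquad \E\|\hat P_{X^n}-P_X\|_1\to0 .
\]
The random-coding law is \emph{universal at $(\beta,W)$} if every good sequence has large subcodes with $\frac1n\log Z_n(\beta|\C_n')\to\psi(\beta,R)$.
\end{definition}

By Fano's inequality, the second condition holds whenever the rate tends to $R$ and the error probability over $V$ vanishes.

Goodness passes to subcodes. Let a subcode contain a fraction $\epsilon$ of the messages, and let $I'$ and $I$ be the mutual informations of the subcode and the code over $V^n$. Conditioning on membership in the subcode gives $I\le\log2+\epsilon I'+(1-\epsilon)\log M$, that is,
\begin{equation}
\log M-I'\le(\log M-I+\log 2)/\epsilon .
\label{eq:sub}
\end{equation}
Also, $\E\|\hat P_{X^n}-P_X\|_1$ grows by a factor of at most $1/\epsilon$. Hence every good sequence admits $\epsilon_n\to0$ such that its subcodes of relative size at least $\epsilon_n$ satisfy the three conditions uniformly.

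If $V$ is a BSC and $P_X$ is uniform, the third condition follows from the first two. Indeed, the codewords whose fraction of ones exceeds $\frac12+\eta$ form a subcode with $I'\le n(R-c)$ for some $c=c(\eta)>0$. By \eqref{eq:sub} their proportion vanishes, and the same holds below $\frac12-\eta$. Thus every capacity-achieving sequence for a BSC is good.

\section{The Free Energy of Good Codes}
\label{sec:general}

Let $\Psi(\beta)$ be given by \eqref{eq:Psi}, where $U-X-S$ is a Markov chain and $P_{S|X}=V$. By Carath\'eodory's theorem it suffices to take $|\mathcal U|\le|\mathcal X|+1$.

\begin{theorem}[Extreme free energies]
\label{thm:main}
Let $V$ and $W$ be DMCs with the same input alphabet, let $R=I(P_X,V)>0$, and let $\beta>1$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every good sequence satisfies $\liminf\frac1n\log Z_n(\beta|\C_n)\ge\psi(\beta,R)$.
\item Every good sequence has large subcodes with $\limsup\frac1n\log Z_n(\beta|\C'_n)\le\Psi(\beta)$.
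\item There is a good sequence, with vanishing error probability over $V$, such that every sequence of its subcodes satisfies $\liminf\frac1n\log Z_n(\beta|\C'_n)\ge\Psi(\beta)$.
\end{enumerate}
Consequently, the random-coding law is universal at $(\beta,W)$ if and only if $\Psi(\beta)=\psi(\beta,R)$.
\end{theorem}

\subsection{The bulk free energy of a given code}

Let $m\sim\mu$, and let $\tilde Y^n$ be drawn from an arbitrary test channel $Q(\cdot|m)$. We write $D(Q\|W^n|\mu)$ for $\sum_m\mu(m)D(Q(\cdot|m)\|W^n(\cdot|x^n(m)))$. For every $\beta>0$ and every message distribution $\nu$,
\begin{equation}
\log Z_n(\beta|\nu)\ge(1-\beta)H(\tilde Y^n)-\beta D(Q\|W^n|\mu)-\beta D(\mu\|\nu).
\label{eq:gibbs}
\end{equation}
To see this, let $P_\nu$ be the output distribution under $\nu$. Jensen's inequality gives $\log\sum P_\nu^\beta\ge(1-\beta)H(\tilde Y^n)-\beta D(P_{\tilde Y^n}\|P_\nu)$. By data processing, the last divergence is at most $D(\mu\|\nu)+D(Q\|W^n|\mu)$.

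For $\beta>1$, the $n$-letter version of \eqref{eq:B} is
\[
B_n(\mu)=\max_Q\{-kH(\tilde Y^n)-\beta D(Q\|W^n|\mu)\}.
\]
For a nonzero function $f\ge0$ on $\mathcal Y^n$, let $G_f(m)=\sum_{y^n}W^n(y^n|x^n(m))f(y^n)^k$.

\begin{lemma}[Two dual forms]
\label{lem:dual}
For $\beta>1$,
\begin{align}
B_n(\mu)&=\max_f\Big\{\beta\sum_m\mu(m)\log G_f(m)-k\log\sum_{y^n}f(y^n)^\beta\Big\}\label{eq:maxf}\\
&=\min_\nu\{\log Z_n(\beta|\nu)+\beta D(\mu\|\nu)\}.\label{eq:minnu}
\end{align}
The maximum is attained by $f=P_\nu$ for some $\nu$.
\end{lemma}

\begin{proof}
Given $f$ for which the objective in \eqref{eq:maxf} is finite, take $Q(y^n|m)=W^n(y^n|x^n(m))f(y^n)^k/G_f(m)$. Then
\[
D(Q\|W^n|\mu)=k\E\log f(\tilde Y^n)-\E\log G_f(m),\qquad
H(\tilde Y^n)\le\log\textstyle\sum f^\beta-\beta\E\log f(\tilde Y^n).
\]
So $B_n(\mu)$ is at least the objective in \eqref{eq:maxf}. By \eqref{eq:gibbs}, it is at most the objective in \eqref{eq:minnu}. It remains to find a point at which the two objectives agree.

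For positive weights $w_m$ on the support of $\mu$, let $f=\sum_mw_mW^n(\cdot|x^n(m))$. The function $\sum f^\beta-\beta\sum_m\mu(m)\log w_m$ tends to infinity at the boundary of the orthant and at infinity, so it has a minimizer. There $w_mG_f(m)=\mu(m)$, and summing over $m$ gives $\sum f^\beta=1$. With $\nu=w/\sum_mw_m$, both objectives equal $\beta\sum_m\mu(m)\log(\mu(m)/w_m)$. Finally, the objective in \eqref{eq:maxf} is unchanged when $f$ is rescaled to $P_\nu$.
\end{proof}

Define $g(P)=B(P)+kH(PV)$, and let $\hat g$ be its upper concave envelope. It is continuous, and
\begin{equation}
\Psi(\beta)=\hat g(P_X)-kH(P_XV).
\label{eq:env}
\end{equation}

\begin{lemma}[Single-letterization]
\label{lem:single}
For $\beta>1$, every code and every $\mu$,
\[
B_n(\mu)+kH(S^n)\le n\,\hat g(\bar P_\mu).
\]
\end{lemma}

\begin{proof}
Let $Q$ attain $B_n(\mu)$, and let $S^n$ and $\tilde Y^n$ be conditionally independent given $m$. Put $U_i=(\tilde Y^{i-1},S_{i+1}^n)$. Summing the differences $H(\tilde Y^{i-1},S_i^n)-H(\tilde Y^{i},S_{i+1}^n)$ gives
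\[
H(S^n)-H(\tilde Y^n)=\sum_{i=1}^n[H(S_i|U_i)-H(\tilde Y_i|U_i)].
\]
The chain rule, conditional independence and convexity of the divergence give
\[
D(Q\|W^n|\mu)=\sum_i\E\, D\big(P_{\tilde Y_i|m,U_i}\|W(\cdot|X_i)\big)\ge\sum_i\E\, D\big(P_{\tilde Y_i|X_i,U_i}\|W(\cdot|X_i)\big).
\]
Given $U_i=u$, the symbol $S_i$ is the output of $V$ with input distribution $P_{X_i|U_i=u}$. Moreover, $P_{\tilde Y_i|X_i,U_i=u}$ is an admissible test channel in \eqref{eq:B}. Therefore $B_n(\mu)+kH(S^n)\le\sum_i\E\, g(P_{X_i|U_i})\le n\hat g(\bar P_\mu)$.
\end{proof}

The next lemma turns bounds on $B_n$ into bounds on the partition function.

\begin{lemma}[Expurgation]
\label{lem:exp}
Let $\beta>1$ and $0<\epsilon<1$. Suppose that $B_n(\mu)<\log T$ whenever $\mu$ is uniform on at least $\epsilon M$ messages. Then some subcode $\C'$ with more than $(1-\epsilon)M$ words has $Z_n(\beta|\C')\le(1-\epsilon)^{-\beta}T$.
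\end{lemma}

\begin{proof}
For $w\in[0,1]^M$ let $f=\frac1M\sum_mw_mW^n(\cdot|x^n(m))$, and minimize
\[
\sum_{y^n}f(y^n)^\beta-\frac{\beta T}M\sum_mw_m .
\]
The derivative in $w_m$ is $\frac\beta M(G_f(m)-T)$. At a minimizer, therefore, $G_f(m)\le T$ if $w_m>0$, and $G_f(m)\ge T$ if $w_m<1$. The first property gives $\sum f^\beta=\frac1M\sum_mw_mG_f(m)\le T$.

Let $\mathcal D=\{m:w_m<1\}$. If $\mathcal D$ is nonempty and $\mu$ is uniform on it, \eqref{eq:maxf} gives $B_n(\mu)\ge\beta\log T-k\log T=\log T$. Hence $|\mathcal D|<\epsilon M$. The subcode obtained by deleting $\mathcal D$ has output distribution at most $f/(1-\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Apply \eqref{eq:gibbs} with $\nu=\mu$ uniform and a memoryless test channel $Q$. Since $H(\tilde Y^n)\le nH(\bar P_\mu Q)$, we get $\log Z_n\ge nB(\bar P_\mu)$. Next, $(\sum a_m)^\beta\ge\sum a_m^\beta$ and Jensen's inequality give
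\[
Z_n\ge M^{-\beta}\sum_m\sum_{y^n}W^n(y^n|x^n(m))^\beta\ge M^{-k}\exp\Big\{n\sum_x\bar P_\mu(x)B(\delta_x)\Big\}.
\]
As $\bar P_\mu\to P_X$, these are the two branches of \eqref{eq:psi}.

(b) Take $\epsilon_n$ as in Section~\ref{sec:model}. Uniformly over subcodes of relative size at least $\epsilon_n$, we have $\bar P_\mu\to P_X$ and
\[
H(S^n)=I(X^n;S^n)+n\sum_x\bar P_\mu(x)H(V(\cdot|x))=nH(P_XV)+o(n).
\]
Lemma~\ref{lem:single} and \eqref{eq:env} give $B_n(\mu)\le n\Psi(\beta)+o(n)$ for all these subcodes. Lemma~\ref{lem:exp} completes the proof.

(c) Let $P_{UX}$ attain \eqref{eq:Psi}. We use the superposition coding theorem \cite{ck,egk}, and delete the atypical codewords. This gives codes of rate tending to $I(U;S)+I(X;S|U)=R$, with vanishing error probability over $V$ and the following structure. The codewords are divided into clouds with centers $u^n(j)$. The number of clouds is at most $e^{nI(U;S)+o(n)}$. The joint type of each codeword with its center tends to $P_{UX}$, uniformly. Such codes are good.

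Let $\mu$ be uniform on any subcode, and let $J$ be the cloud of the message. Let $Q_u$ attain $B(P_{X|U=u})$, with $Q_u(\cdot|x)=W(\cdot|x)$ whenever $P_{UX}(u,x)=0$. Draw the symbols $\tilde Y_i$ independently from $Q_{u_i(J)}(\cdot|X_i)$. Then
\begin{align*}
H(\tilde Y^n)&\le H(J)+H(\tilde Y^n|J)\le nI(U;S)+n\sum_uP_U(u)H(P_{X|U=u}Q_u)+o(n),\\
D(Q\|W^n|\mu)&=n\sum_uP_U(u)D(Q_u\|W|P_{X|U=u})+o(n).
\end{align*}
By \eqref{eq:gibbs}, $\log Z_n(\beta|\mu)\ge n\Psi(\beta)-o(n)$.

The final assertion follows from (a)--(c), because large subcodes of a good sequence are good. \qed

\section{The Binary Symmetric Channel}
\label{sec:bsc}

Let $V=\mathrm{BSC}(p)$ with $0<p<\frac12$, let $P_X$ be uniform, and let $R=\log2-h(p)$. For $W=\mathrm{BSC}(q)$, $0\le q\le\frac12$, and $\beta>1$, formula \eqref{eq:psi} becomes
\begin{equation}
\psi(\beta,R)=(1-\beta)\min\{\log2,\;R+h_\beta(q)\}.
\label{eq:psibsc}
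\end{equation}
The two branches meet at the crossover probability $q_\star\in(0,\frac12)$ defined by $h_\beta(q_\star)=h(p)$. The deciding condition is
\begin{equation}
(1-2p)\log\frac{1-p}{p}\;\le\;\frac{\beta}{\beta-1}\log\frac{q_\star^\beta+(1-q_\star)^\beta}{q_\star(1-q_\star)^{\beta-1}+(1-q_\star)q_\star^{\beta-1}} .
\label{eq:crit}
\end{equation}

\begin{theorem}[Universality and its limit]
\label{thm:bsc}
Consider codes that are good for $\mathrm{BSC}(p)$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $\beta>1$, the random-coding law is universal on every BSC if and only if \eqref{eq:crit} holds. If \eqref{eq:crit} fails, universality fails on $\mathrm{BSC}(q_\star)$.
\item Condition \eqref{eq:crit} holds for all $p$ when $1<\beta\le3$. For each $\beta>3$, it fails for all $p$ close enough to $\frac12$. For each $p$, it fails for all large $\beta$.
\item For $1<\beta\le2$, the law is universal on every finite binary-input output-symmetric channel.
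\item Good linear codes satisfy $\frac1n\log Z_n\to\psi(\beta,R)$ on every BSC for all $\beta>1$, without expurgation.
\item For $0<\beta\le1$, all good sequences, random or not, have the same free energy on $\mathrm{BSC}(q)$ without expurgation:
\begin{equation}
\lim_{n\to\infty}\tfrac1n\log Z_n=\max_{0\le t\le1/2}\big\{(1-\beta)\min[\log2,R+h(t)]-\beta d(t\|q)\big\}.
\label{eq:high}
\end{equation}
\end{enumerate}
\end{theorem}

Let $\mathsf U_n$ denote the uniform distribution on binary $n$-vectors.

\begin{theorem}[Finite block length]
\label{thm:finite}
Let $\beta>1$, and let $W=\mathrm{BSC}(q)$ with $q\le\frac12$ and $h_\beta(q)\ge h(p)$.
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose that \eqref{eq:crit} holds, as it does for $\beta\le3$. For every code and every message distribution $\mu$, there is a message distribution $\nu$ with
\begin{equation}
D_\beta(\nu W^n\|\mathsf U_n)+\frac{\beta}{\beta-1}D(\mu\|\nu)\le D(\mu V^n\|\mathsf U_n).
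\label{eq:finite}
\end{equation}
\item For every $\beta>1$ and every linear code with uniform messages, $H_\beta(Y^n)\ge H(S^n)$.
\end{enumerate}
\end{theorem}

\subsection{The one-letter inequality}

Use the alphabet $\{\pm1\}$, and let $P_a$ be the distribution with mean $a$. Put $\sigma=1-2p$ and $\Delta(t)=\log2-h(\frac{1-t}2)$, so that $H(P_aV)=\log2-\Delta(\sigma a)$.

\begin{lemma}
\label{lem:one}
Let $\beta>1$ and $W=\mathrm{BSC}(q_\star)$. Then $g(P)\le0$ for all $P$ if and only if \eqref{eq:crit} holds. Moreover, \eqref{eq:crit} holds for $1<\beta\le2$.
\end{lemma}

\begin{proof}
\emph{Step 1: Legendre forms.} Write $\rho=1-2q_\star=\tanh J$. In \eqref{eq:maxf} with $n=1$, take $f(y)=e^{\theta y}$. The output distributions of $W$ correspond to $|\theta|\le J$. Define
\begin{gather*}
A=\cosh^2k\theta-\rho^2\sinh^2k\theta,\\
\lambda=\frac\beta k\artanh(\rho\tanh k\theta),\qquad
\Lambda=\log\cosh\beta\theta-\frac{\beta}{2k}\log A .
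\end{gather*}
Since $d\lambda/d\theta=\beta\rho/A>0$, we may regard $\Lambda$ as a function of $\lambda$. Let $\lambda_\beta$ be the value of $\lambda$ at $\theta=J$. By symmetry it suffices to consider $a\in[0,1]$. Lemma~\ref{lem:dual} gives
\begin{equation}
g(P_a)=k[\bar\Delta(a)-\Delta(\sigma a)],\qquad
\bar\Delta(a):=\max_{0\le\lambda\le\lambda_\beta}\{a\lambda-\Lambda(\lambda)\}.
\label{eq:leg}
\end{equation}
Similarly,
\[
\Delta(\sigma a)=\max_\lambda\{a\lambda-\Lambda_1(\lambda)\},\qquad \Lambda_1(\lambda)=\log\cosh(\lambda/\sigma).
\]
Put $\lambda_1=\sigma\artanh\sigma$. The two sides of \eqref{eq:crit} are $2\lambda_1$ and $2\lambda_\beta$.

With $t=\tanh\theta$ and $c=\tanh k\theta$, differentiation gives
\begin{equation}
\Lambda'=\frac{t/\rho+\rho c}{1+tc},\qquad 1-\Lambda'=\frac{(1-t/\rho)(1-\rho c)}{1+tc}.
\label{eq:slope}
\end{equation}
So $\Lambda'\le1$ on $[0,\lambda_\beta]$, with equality at $\lambda_\beta$. There the function $\lambda-\Lambda(\lambda)$ attains its maximum, which is
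\[
\frac1k\log\frac{\cosh\beta J}{\cosh^\beta J}=\log2-h_\beta(q_\star)=R .
\]
Likewise, $\lambda-\Lambda_1(\lambda)$ has its unique maximum at $\lambda_1$, and that maximum is also $R$.

\emph{Step 2: Necessity.} By Step 1,
\begin{equation}
\bar\Delta(a)\ge R-(1-a)\lambda_\beta ,
\label{eq:tangent}
\end{equation}
whereas $\Delta(\sigma a)=R-(1-a)\lambda_1+o(1-a)$ as $a\uparrow1$. If $\lambda_\beta<\lambda_1$, then $g(P_a)>0$ for $a<1$ close to $1$.

\emph{Step 3: Two Riccati equations.} Clearly $\Lambda_1''+(\Lambda_1')^2=\sigma^{-2}$. From \eqref{eq:slope} and $A=(1-\rho^2c^2)/(1-c^2)$,
\begin{align*}
\Lambda''&=\frac{1-\rho^2c^2}{\beta\rho^2(1+tc)^2}\left[\frac{(1-\rho^2c^2)(1-t^2)}{1-c^2}+k(\rho^2-t^2)\right],\\
1-(\Lambda')^2&=\frac{(1-\rho^2c^2)(\rho^2-t^2)}{\rho^2(1+tc)^2}.
\end{align*}
Subtract, and use $(1-\rho^2c^2)(1-t^2)-(\rho^2-t^2)(1-c^2)=(1-\rho^2)(1-t^2c^2)$. The result is
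\begin{equation}
\Lambda''+(\Lambda')^2=1+\frac{1-\rho^2}{\beta\rho^2}\,\gamma(\theta),\qquad
\gamma(\theta)=\frac{A\cosh(k-1)\theta}{\cosh(k+1)\theta}.
\label{eq:ric}
\end{equation}

\emph{Step 4: Sign changes.} Let $\eta=1-\rho^2$. The numerator of $\gamma$ equals
\[
(1-\tfrac\eta2)\cosh(k-1)\theta+\tfrac\eta4\cosh(k+1)\theta+\tfrac\eta4\cosh(3k-1)\theta .
\]
For any constant $b$, it follows that
\begin{gather*}
(\gamma(\theta)-b)\cosh(k+1)\theta=\sum_{j\ge0}(r_j-b)\frac{[(k+1)\theta]^{2j}}{(2j)!},\\
r_j=\Big(1-\frac\eta2\Big)\Big(\frac{k-1}{k+1}\Big)^{2j}+\frac\eta4+\frac\eta4\Big(\frac{3k-1}{k+1}\Big)^{2j}.
\end{gather*}
The sequence $r_j$ is convex, so the signs of $r_j-b$ follow the pattern $(+,-,+)$, with some parts possibly absent. By Descartes' rule \cite[Part V, Ch.~1]{ps}, an entire power series has no more positive zeros than its coefficients have sign changes. Its sign near zero is that of its first nonzero coefficient. Thus $\gamma-b$ follows the same pattern for $\theta>0$. If $k\le1$, then $r_j$ is non-increasing and the pattern reduces to $(+,-)$.

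On $[0,\lambda_\beta]$, set $\delta=\Lambda-\Lambda_1$ and $\omega=e^{\Lambda+\Lambda_1}\delta'$. Then $\delta(0)=\omega(0)=0$ and
\[
\omega'=e^{\Lambda+\Lambda_1}\big[\Lambda''+(\Lambda')^2-\sigma^{-2}\big].
\]
By \eqref{eq:ric}, $\omega$ rises, then falls, then rises. Any of these phases may be absent, and the third is absent if $\beta\le2$.

\emph{Step 5: Sufficiency.} Let $\lambda_1\le\lambda_\beta$. By Step 1, $\delta(\lambda_1)\ge0$ and $\omega(\lambda_1)\le0$. If $\omega(s)<0$ for some $s<\lambda_1$, then $s$ lies beyond the first phase, and so $\omega\le\max\{\omega(s),\omega(\lambda_1)\}\le0$ on $[s,\lambda_1]$. Hence $\delta$ first rises and then falls on $[0,\lambda_1]$. It is nonnegative at both ends, and therefore throughout.

For $\lambda\le\lambda_1$ this gives $a\lambda-\Lambda(\lambda)\le a\lambda-\Lambda_1(\lambda)\le\Delta(\sigma a)$. For $\lambda_1<\lambda\le\lambda_\beta$,
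\[
a\lambda-\Lambda(\lambda)\le R-(1-a)\lambda\le R-(1-a)\lambda_1=a\lambda_1-\Lambda_1(\lambda_1)\le\Delta(\sigma a).
\]
So $g\le0$ by \eqref{eq:leg}.

\emph{Step 6: The range $\beta\le2$.} Suppose that $\lambda_\beta<\lambda_1$. Then $\omega(\lambda_\beta)>0$. Since there is no third phase, $\omega\ge0$ on $[0,\lambda_\beta]$, and so $\delta(\lambda_\beta)\ge0$. But $\delta(\lambda_\beta)=\lambda_\beta-\Lambda_1(\lambda_\beta)-R<0$ by Step 1, a contradiction.
\end{proof}

Other crossover probabilities reduce to $q_\star$. Let $\phi(t)=\frac12[(1+t)^\beta+(1-t)^\beta]$. For $W=\mathrm{BSC}(q)$ and $\rho=1-2q$, formula \eqref{eq:minnu} reads
\begin{equation}
B(P_a)=-k\log2+\min_{|r|\le1}\{\log\phi(r\rho)+\beta D(P_a\|P_r)\}.
\label{eq:Bbsc}
\end{equation}
At $t=\tanh\theta$ we have $t\phi'(t)/\phi(t)=\beta tc/(1+tc)$, where $c=\tanh k\theta$, and this increases with $t$. So $\log\phi$ is an increasing convex function of $\log t$. With $\rho_\star=1-2q_\star$, it follows that
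\[
\log\phi(r\rho)\le\log\phi(r\rho_\star)+[\log\phi(\rho)-\log\phi(\rho_\star)]_+\qquad(|r|\le1).
\]
Since $\log\phi(\rho)=k[\log2-h_\beta(q)]$, Lemma~\ref{lem:one} shows that, under \eqref{eq:crit},
\begin{equation}
g(P)\le k\,[h(p)-h_\beta(q)]_+\qquad\text{for all $P$ and all $q\in[0,\tfrac12]$.}
\label{eq:allq}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}

(a) By \eqref{eq:allq} and Lemma~\ref{lem:single}, $B_n(\mu)+kH(S^n)\le0$. Choose $\nu$ to attain \eqref{eq:minnu}, and divide by $k$. This gives \eqref{eq:finite}. The validity of \eqref{eq:crit} for $2<\beta\le3$ is proved in the Appendix.

(b) For a linear code, take $f=P_{Y^n|\C}$ in \eqref{eq:maxf}. By translation invariance $G_f(m)$ does not depend on $m$, so it equals its average $Z_n(\beta|\C)$. Thus $B_n(\mu)\ge\log Z_n(\beta|\C)=-kH_\beta(Y^n)$. For $\beta\le3$, the claim now follows from $B_n(\mu)+kH(S^n)\le0$.

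For $\beta>3$ we use the following inequality, due to \cite{sam} for integer $\beta\ge2$ and to \cite{ah} for real $\beta\ge2$. Let $F\ge0$ be a function on the binary cube, let $N_q$ be the noise operator of $\mathrm{BSC}(q)$, and let $\mathcal T$ contain each coordinate independently with probability $\tau=1-h_\beta(q)/\log2$. Then, with norms taken under the uniform distribution,
\[
\log\|N_qF\|_\beta\le\E_{\mathcal T}\log\|\E[F|\mathcal T]\|_\beta .
\]
It suffices to treat $q=q_\star$, since further noise increases $H_\beta(Y^n)$. Then $\tau\log2=R$. Apply the inequality to the density of the linear code, whose projections are uniform on their supports. This gives
\[
n\log2-H_\beta(Y^n)\le nR-\E_{\mathcal T}H(X_{\mathcal T}).
\]
The last expectation is the mutual information over the erasure channel of capacity $R$. That channel is more capable than $\mathrm{BSC}(p)$ \cite{nair}, and the relation extends to memoryless products \cite{km,ck}. So the right side is at most $nR-I(X^n;S^n)=n\log2-H(S^n)$. \qed

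\subsection{Proof of Theorem~\ref{thm:bsc}}

(a) Under \eqref{eq:crit}, equations \eqref{eq:env} and \eqref{eq:allq} give
\[
\Psi(\beta)\le-k\log2+k[h(p)-h_\beta(q)]_+=\psi(\beta,R).
\]
If \eqref{eq:crit} fails, take $q=q_\star$ and $a$ with $g(P_a)>0$. Since $g(P_{-a})=g(P_a)$, we have $\hat g(P_X)>0$, and so $\Psi(\beta)>-k\log2=\psi(\beta,R)$. In both cases Theorem~\ref{thm:main} gives the claim.

(b) The range $\beta\le2$ is covered by Lemma~\ref{lem:one}. The remaining assertions are proved in the Appendix.

(c) A symmetric channel has the form $W(y|x)=\pi(y)(1+x\rho_y)$, where an involution of $\mathcal Y$ preserves $\pi(y)$ and negates $\rho_y$. Let $K=\sum_y\pi(y)^\beta$, and let $\tilde\E$ denote expectation under $\pi^\beta/K$. Then
\[
\sum_y[P_rW(y)]^\beta=K\,\tilde\E\,\phi(r\rho_y).
\]
Define $\rho\in[0,1]$ by $\phi(\rho)=\tilde\E\phi(\rho_y)$. For $1<\beta\le2$, the Taylor coefficients of $\phi$ are nonnegative, so $\log\phi'(t)$ is convex in $\log t$. Hence $\phi'(rt)/\phi'(t)$ is non-increasing in $t\in(0,1]$ for $0<r\le1$. This means that $\phi(rt)$ is a concave function of $\phi(t)$, a property of the kind used in R\'enyi information combining \cite{hirche}. By Jensen's inequality, $\tilde\E\phi(r\rho_y)\le\phi(r\rho)$, with equality for $r=0$ and $r=\pm1$.

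Compare \eqref{eq:minnu} with \eqref{eq:Bbsc}. The function $B$ of $W$ is at most that of the BSC with parameter $\rho$, plus $\log(2^kK)$. Equality holds at the uniform distribution, where $r=0$ is optimal, and at point masses. Thus $\psi$ shifts by exactly this constant and $\Psi$ by at most this constant. Parts (a) and (b) now give $\Psi=\psi$.

For the last two parts, let $S_t^n$ be the output of a good code over $\mathrm{BSC}(t)$, $0\le t\le\frac12$. Then
\begin{equation}
H(S_t^n)\ge n\min\{\log2,\;R+h(t)\}-o(n).
\label{eq:ent}
\end{equation}
Indeed, for $t\ge p$ we have $H(S_t^n)\ge H(S^n)=n\log2-o(n)$. For $t\le p$, data processing gives $I(X^n;S^n_t)\ge nR-o(n)$.

(d) The cases $q=0$ and $q=\frac12$ are immediate. Otherwise, apply Theorem~\ref{thm:finite}(b) with $p$ replaced by the solution $t\in(0,\frac12)$ of $h(t)=h_\beta(q)$. By \eqref{eq:ent}, $\limsup\frac1n\log Z_n$ is at most \eqref{eq:psibsc}. Theorem~\ref{thm:main}(a) gives the matching lower bound.

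(e) The lower bound follows from \eqref{eq:gibbs} and \eqref{eq:ent}, with $\mathrm{BSC}(t)$ as the test channel. For the upper bound, split $P_{Y^n|\C}$ into $n+1$ parts according to the weight $nt$ of the noise. Each part has mass at most $e^{-nd(t\|q)}$ and is supported on at most $\min\{2^n,Me^{nh(t)}\}$ points. By concavity, the sum of its $\beta$th powers is at most the support size to the power $1-\beta$ times the mass to the power $\beta$. Now use $(\sum a_j)^\beta\le\sum a_j^\beta$, and note that any $t>\frac12$ is dominated by $1-t$. \qed

\section{Numerical Examples}
\label{sec:num}

Consider first codes of rate one half bit that achieve the capacity of the BSC with $p\approx0.1100$. The left side of \eqref{eq:crit} is $1.6304$. The right side is as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
$\beta$ & $q_\star$ & right side of \eqref{eq:crit} & universal on every BSC\\
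\midrule
2 & 0.1782 & 1.7627 & yes\\
3 & 0.2113 & 1.6479 & yes\\
4 & 0.2304 & 1.5040 & no\\
\bottomrule
\end{tabular}
\end{center}
At $\beta=4$, some capacity-achieving code and all its subcodes therefore have a larger free energy on $\mathrm{BSC}(q_\star)$ than a random code.

Next, let $V=W$ be the Z-channel of \cite{merhav}, with $W(0|0)=1$, $W(1|1)=0.55$, uniform $P_X$ and $R=0.2441$. Take $\beta=2$. If the input equals $1$ with probability $\pi$, then
\[
B=\max_t\{-h(\pi t)-2\pi d(t\|0.55)\}.
\]
The objective is concave in $t$. The values for $\pi=\frac14,\frac12,1$ are $-0.3266$, $-0.5442$ and $-0.6832$. The sparse branch equals $-0.5857$, so $\psi(2,R)=-0.5442$.

Now let $U$ select $\pi=\frac14$ with probability $\frac23$, and $\pi=1$ with probability $\frac13$. Then $I(U;S)=0.0919$, and \eqref{eq:Psi} gives $\Psi(2)\ge-0.5373$ to four decimals. For this channel, a cloud phase dominates both random-coding branches already at $\beta=2$.

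\section{Applications and Implications}
\label{sec:app}

\noindent
1.~{\em From KL covering to R\'enyi covering.}
Assume \eqref{eq:crit} and $h_\beta(q)\ge h(p)$. Suppose that a sequence of codes has $D(P_{S^n}\|\mathsf U_n)\to0$ over $\mathrm{BSC}(p)$. Then it has large subcodes whose \emph{unnormalized} divergence $D_\beta$ over $\mathrm{BSC}(q)$ tends to zero.

To see this, note that both terms on the left of \eqref{eq:finite} vanish. Keep the messages with $\nu(m)\ge(1-\eta_n)\mu(m)$, where $\eta_n\to0$ slowly. By Pinsker's inequality their fraction $\kappa_n$ tends to one. The divergence of this subcode is at most
\[
D_\beta(\nu W^n\|\mathsf U_n)-\frac\beta k\log[(1-\eta_n)\kappa_n],
\]
which tends to zero.\\

\noindent
2.~{\em Linear hashing.}
Let $E_p$ be a vector of independent Bernoulli$(p)$ bits, with $0<p<\frac12$, and let $\mathbf H$ be any binary matrix. Apply Theorem~\ref{thm:finite}(b) to the kernel of $\mathbf H$. For $\beta>1$ and $q\le\frac12$, we obtain
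\begin{equation}
h_\beta(q)\ge h(p)\quad\Longrightarrow\quad H_\beta(\mathbf HE_q)\ge H(\mathbf HE_p).
\end{equation}
The identity matrix shows that the hypothesis cannot be weakened. A linear map thus extracts at least as much R\'enyi entropy from one Bernoulli source as it extracts Shannon entropy from the matched source.\\

\noindent
3.~{\em Explicit codes.}
The least rate at which $D_\beta(P_{Y^n}\|\mathsf U_n)$ can vanish over $\mathrm{BSC}(q)$, for $\beta>1$, is $\log2-h_\beta(q)$ \cite[Theorem 4.1]{pb}. The explicit families in \cite{pb} attain it at integer orders. Let $0<q<\frac12$ and choose $p$ with $h(p)=h_\beta(q)$. There are polar codes of rate tending to $\log2-h(p)$ with $D(P_{S^n}\|\mathsf U_n)\to0$ over $\mathrm{BSC}(p)$; see \cite{blk} and \cite[Theorem 4.3]{pb}. These codes are linear. By Theorem~\ref{thm:finite}(b), they attain the least rate at every real order $\beta>1$, including $1<\beta<2$.\\

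\noindent
4.~{\em Guesswork.}
By Ar{\i}kan's bounds \cite{arikan}, the $s$th moment of the number of guesses needed to find $Y^n$ has the same exponent as $Z_n(\frac1{1+s}|\C)^{1+s}$, for $s>0$. Formula \eqref{eq:high} therefore gives the guessing exponents, on every BSC, of every code that achieves the capacity of a BSC.\\

\noindent
5.~{\em Erasure optimality is not enough.}
Let the design channel be the erasure channel of capacity $R=\log2-h(p)$, and let $W=\mathrm{BSC}(q_\star)$. Take $U$ uniform and binary, and let $X$ differ from $U$ with a small probability $s$. Then $I(U;S)=R-Rh(s)/\log2$. By \eqref{eq:tangent},
\[
\Psi(\beta)-\psi(\beta,R)\ge k\Big[\frac{R\,h(s)}{\log2}-2s\lambda_\beta\Big],
\]
which is positive for small $s$. For general codes that achieve erasure capacity, universality on the BSC thus fails at every $\beta>1$.

\section{Conclusion}
\label{sec:concl}

For $\beta>1$, the expurgated free energy of a good code lies between the two-branch random-coding value and the single-letter quantity $\Psi(\beta)$, which superposition codes attain. For codes that achieve the capacity of a BSC, the two values coincide on every BSC exactly when \eqref{eq:crit} holds. This includes all $\beta\le3$ at every rate, and no larger range is valid at all rates.

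Some questions remain. We have not shown that the orders satisfying \eqref{eq:crit} form an interval for each rate. Universality on general binary-input symmetric channels is proved only for $1<\beta\le2$, and the range $\beta<1$ is treated only for the BSC.

\appendix
\section*{Appendix: Completion of the Proof of Theorem~\ref{thm:bsc}(b)}

Condition \eqref{eq:crit} states that $\lambda_1\le\lambda_\beta$. We regard both as functions of $R\in(0,\log2)$. They tend to zero with $R$.

Write $J_1=\artanh(1-2p)$ and $J_\beta=\artanh(1-2q_\star)$. Then $\lambda_1=J_1\tanh J_1$ and $R=\lambda_1-\log\cosh J_1$, so
\begin{equation}
\frac{d\lambda_1}{dR}=1+\frac{\sinh2J_1}{2J_1}.
\label{eq:d1}
\end{equation}
With $J=J_\beta$,
\[
R=\frac1k\log\frac{\cosh\beta J}{\cosh^\beta J},\qquad
\lambda_\beta=\frac{\beta}{2k}\log\frac{\cosh(k+1)J}{\cosh(k-1)J}.
\]
Differentiating both expressions in $J$ gives
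\begin{align}
\frac{d\lambda_\beta}{dR}&=\frac{(k\sinh2J+\sinh2kJ)\cosh J}{2\sinh kJ\,\cosh(k-1)J}\notag\\
&=1+\cosh2J+\frac{[(k-1)\sinh2J-\sinh2(k-1)J]\cosh J}{2\sinh kJ\,\cosh(k-1)J}.
\label{eq:dbeta}
\end{align}

\medskip\noindent
{\em The range $2\le\beta\le3$.}
Here $0\le k-1\le1$, so the bracket in \eqref{eq:dbeta} is nonnegative by convexity of $\sinh$. Since $h_\beta$ decreases with $\beta$, we also have $J_\beta\ge J_3$. Hence $d\lambda_\beta/dR\ge1+\cosh2J_3$. By \eqref{eq:d1}, it suffices to prove that
\[
\cosh2J_3\ge s:=\frac{\sinh t}{t},\qquad t=2J_1 .
\]
We have
\[
e^{2R}=1+3\tanh^2J_3=\frac{4\cosh2J_3-2}{\cosh2J_3+1},
\]
which increases with $\cosh 2J_3$. So the claim is equivalent to
\[
F(t):=2R-\log\frac{4s-2}{s+1}\ge0 .
\]
The function $F$ tends to zero as $t\to0$ and as $t\to\infty$. Its derivative is
\[
F'(t)=\frac{t}{1+\cosh t}-\frac{3(t\cosh t-\sinh t)}{(2\sinh t-t)(\sinh t+t)}.
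\]
After clearing the positive denominators, $F'(t)$ has the sign of
\begin{multline*}
-\tfrac12t\cosh2t+\tfrac32\sinh2t+(t^2+3)\sinh t-3t\cosh t-\tfrac52t-t^3\\
=\sum_{j\ge5,\ j\text{ odd}}\big[(6-j)2^{j-2}+(j-1)(j-3)\big]\frac{t^j}{j!}.
\end{multline*}
The bracket equals $16$ for $j=5$ and $-8$ for $j=7$, and it is negative for all larger odd $j$. After division by $t^5$, the series is therefore decreasing. Thus $F$ first increases and then decreases, and so $F\ge0$.

\medskip\noindent
{\em Low rates.}
For fixed $\beta$ and $R\to0$, we have $J_\beta^2=2R/\beta+O(R^2)$ and $J_1^2=2R+O(R^2)$. Expanding \eqref{eq:d1} and \eqref{eq:dbeta} gives
\[
\frac{d\lambda_1}{dR}=2+\frac43R+O(R^2),\qquad
\frac{d\lambda_\beta}{dR}=2+\frac43\cdot\frac{1+3k-k^2}{1+k}R+O(R^2).
\]
Consequently,
\[
\lambda_\beta-\lambda_1=\frac{2(\beta-1)(3-\beta)}{3\beta}R^2+O(R^3),
\]
which is negative for $\beta>3$ and small $R$.

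\medskip\noindent
{\em Large orders.}
Fix $R$ and let $\beta\to\infty$. Then $\tanh J_\beta\to e^R-1$, and
\[
\lambda_\beta\to\artanh(e^R-1)=R-\tfrac12\log[1-(e^R-1)^2].
\]
On the other hand, $\lambda_1=R-\frac12\log(1-\sigma^2)$. Since $R<\log(1+\sigma)$, the limit is strictly smaller than $\lambda_1$. \qed

\begin{thebibliography}{99}

\bibitem{merhav} N.~Merhav, ``A statistical-physics refinement of soft covering,'' arXiv:2605.01839, 2026.

\bibitem{merhav2} N.~Merhav, ``Soft covering via hypothesis testing: typical-code exponents and mismatched detection,'' arXiv:2606.08124, 2026.

\bibitem{hv} T.~S.~Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~39, 1993.

\bibitem{sv} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~43, 1997.

\bibitem{pv} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~60, 2014.

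\bibitem{yt} L.~Yu and V.~Y.~F.~Tan, ``R\'enyi resolvability and its applications to the wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, 2019.

\bibitem{sam} A.~Samorodnitsky, ``An improved bound on $\ell_q$ norms of noisy functions,'' arXiv:2010.02721, 2020.

\bibitem{ah} O.~S.~Abawonse and J.~H\k{a}z{\l}a, ``Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes,'' preprint, 2025.

\bibitem{pb} M.~Pathegama and A.~Barg, ``Smoothing of binary codes, uniform distributions, and applications,'' arXiv:2308.11009, 2023.

\bibitem{km} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}, North-Holland, 1977.

\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{shay} O.~Shayevitz, ``On R\'enyi measures and hypothesis testing,'' in \emph{Proc.\ IEEE ISIT}, 2011.

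\bibitem{bs} R.~Bustin and S.~Shamai, ``MMSE of `bad' codes,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~59, 2013.

\bibitem{egk} A.~El~Gamal and Y.-H.~Kim, \emph{Network Information Theory}, Cambridge University Press, 2011.

\bibitem{ps} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis II}, Springer, 1976.

\bibitem{nair} C.~Nair, ``Capacity regions of two new classes of two-receiver broadcast channels,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~56, 2010.

\bibitem{hirche} C.~Hirche, ``R\'enyi bounds on information combining,'' in \emph{Proc.\ IEEE ISIT}, 2020.

\bibitem{blk} M.~R.~Bloch, L.~Luzzi, and J.~Kliewer, ``Strong coordination with polar codes,'' in \emph{Proc.\ Allerton Conference}, 2012.

\bibitem{arikan} E.~Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~42, 1996.

\end{thebibliography}
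\end{document}
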